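\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\def\RB{\mathbb{R}}
\def\FB{\mathbb{F}}
\def\GB{\mathbb{G}}
\def\UB{\mathbb{U}}
\def\FC{\mathcal{F}}
\def\GC{\mathcal{G}}
\def\AC{\mathcal{A}}
\def\tN{\tilde{N}}
\def\tW{\tilde{W}}
\def\tX{\tilde{X}}
\def\tY{\tilde{Y}}
\def\tA{\tilde{A}}
\def\tZ{\tilde{Z}}
\def\tK{\tilde{K}}
\def\tu{\tilde{u}}
\def\hW{\hat{W}}
\def\hX{\hat{X}}
\def\hY{\hat{Y}}
\def\hH{\hat{H}}
\def\hu{\hat{u}}
\def\ep{\varepsilon}

\begin{document}

\title{A short proof of the maximum principles for predictive mean-field equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the optimal control, under partial information, of a coupled forward-backward system with jumps whose coefficients depend on the prediction $A(t)=E[Y(t+\delta)\mid\FC_t]$ of the backward component. \O ksendal and Sulem obtained a sufficient and a necessary maximum principle for this problem by two separate computations. We deduce both from one identity, which expresses the change in the payoff through four Taylor remainders:\\
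(i) For concave data the remainders are nonpositive. This gives the sufficient principle.\\
(ii) For the linearized system they vanish. This gives the necessary principle, at almost every time.\\
We work under the original hypotheses, together with the integrability and the differentiation under expectations that the original proofs use. Two examples show that these last conditions cannot be dropped.
\end{abstract}

\section{Introduction}\label{sec1}

Our aim is to give a short proof of the main result of \O ksendal and Sulem \cite{OS1}, the pair of maximum principles (Theorems 3.1 and 3.2 there) for \emph{predictive mean-field} forward-backward stochastic differential equations. In such a system the present dynamics react to a forecast of the future state.

The proofs in \cite{OS1} are modelled on \cite{OS2}, and we know of no later simplification of them. For sufficiency, the change in performance is split into three terms, two of which are estimated by concavity and It\^o's formula, and the pieces are recombined after a shift of time. For necessity, the splitting, both It\^o computations and the shift are carried out again for the derivative processes, and the partial derivatives of all the coefficients are regrouped one variable at a time. The two principles are also treated separately in the related work \cite{AR} on delayed systems.

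Here a single computation serves for both (Lemma \ref{lem}). We integrate one scalar process by parts and use no inequality along the way. The result is an identity, valid for every system of the given form. Since the linearized system is again of that form, \emph{with the same adjoint processes}, the longest calculation in \cite{OS1} is not needed at all. The same identity also gives the necessary principle without any derivative processes, if the state satisfies a Lipschitz estimate and the gradients grow at most linearly (Section \ref{sec4.1}).

The tools are classical. Increment formulas with remainder go back to Weierstrass and, in control theory, to Rozonoer \cite{R}; for exact formulas of another type for diffusions, see \cite{CPSA}. Sufficiency by concavity is due to Mangasarian \cite{M}, with stochastic versions in \cite{B,FOS}. The adjoint processes are viewed as Lagrange multipliers in \cite{B,BS}. The duality between anticipation and delay is found in \cite{PY,OSZ}, and we use it just as \cite{OS1} does. Our contribution is the reduction of both theorems of \cite{OS1} to one exact formula.

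The hypotheses need a comment. The proofs in \cite{OS1} treat their local martingales as martingales, with a reference to localization, take expectations of the terms that occur, and differentiate under the expectation sign. We list the instances that we need as conditions (I) and (D). They are absent from the printed statements, but without them those statements are false (Section \ref{sec4.2}).

\section{Formulation of the problem}\label{sec2}

We recall the model of \cite{OS1}. A probability space with a filtration $\FB=\{\FC_t\}$, satisfying the usual conditions, carries a Brownian motion $B$ and an independent compensated Poisson random measure $\tN$ with L\'evy measure $\nu$. Fix $T,\delta>0$ and an interval $\UB\subseteq\RB$ of control values. We write $m$ for Lebesgue measure on $[0,T]$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\nu)$. State and control are collected in one process,
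$$W(t)=(X(t),Y(t),A(t),Z(t),K(t,\cdot),u(t)),$$
with values $w=(x,y,a,z,k,u)\in\RB^4\times L^2(\nu)\times\UB$. It obeys the following equations.
\begin{itemize}
\item Forward equation:
\begin{equation}\label{X}
\begin{cases}
dX(t)=b(t,W(t))dt+\sigma(t,W(t))dB(t)+\int_\RB\gamma(t,W(t),\zeta)\tN(dt,d\zeta),\\
X(0)=x_0.
\end{cases}
\end{equation}
\item Backward equation, with a given bounded random variable $L$:
\begin{equation}\label{Y}
\begin{cases}
dY(t)=-g(t,W(t))dt+Z(t)dB(t)+\int_\RB K(t,\zeta)\tN(dt,d\zeta),\\
Y(T)=h(X(T)),\qquad Y(t)=L\ \text{ for } T<t\le T+\delta.
\end{cases}
\end{equation}
\item Prediction:
\begin{equation}\label{A}
A(t)=E[Y(t+\delta)\mid\FC_t].
\end{equation}
\end{itemize}
All stochastic equations are meant in integrated form on $[0,T]$. As usual, stochastic integrands are taken in predictable versions and are a.s.\ square integrable in time (in the norm of $L^2(\nu)$ for the jump terms). The \emph{payoff} of a solution $W$ is the random variable
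\begin{equation}\label{j}
j(W)=\int_0^T f(t,W(t))dt+\varphi(X(T))+\psi(Y(0)).
\end{equation}

The data may be random. The functions $b,\sigma,\gamma,g,f$ are jointly measurable, adapted for fixed $w$, and Fr\'echet $C^1$ in $w$, with $\gamma$ regarded as $L^2(\nu)$-valued. The functions $h,\varphi,\psi$ are $C^1$; the first two are $\FC_T$-measurable and the third is $\FC_0$-measurable.

The controller observes a subfiltration $\GB=\{\GC_t\}$ of $\FB$ and chooses $u$ from a given family $\AC$ of c\`adl\`ag, $\GB$-adapted, $\UB$-valued processes. Each $u\in\AC$ is assumed to determine a unique solution $W^u$, with $X,Y,A$ c\`adl\`ag and adapted, $Z,K$ predictable, and all five square integrable with respect to $m\times P$. The performance $J(u)=E[j(W^u)]$ is assumed to exist.

\paragraph{Problem} Maximize $J(u)$ over $u\in\AC$.

\section{Optimality conditions for the control problem}\label{sec3}

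Fix $\hu\in\AC$ and let $\hW=W^{\hu}$. The \emph{Hamiltonian}, with the adjoint processes $p,q,r,\lambda$ of $\hu$ inserted, is\footnote{The jump term is misprinted in \cite[(3.1)]{OS1}. We use the form that appears in the proofs there and in \cite[(2.9)]{OS2}. Equation numbers refer to the arXiv versions.}
\begin{equation}\label{H}
H(t,w)=f(t,w)+p(t)b(t,w)+q(t)\sigma(t,w)+\langle r(t),\gamma(t,w)\rangle+\lambda(t)g(t,w).
\end{equation}
A hat means evaluation along $\hW$. Thus $\nabla\hH(t)=(\hH_x,\hH_y,\hH_a,\hH_z,\hH_k,\hH_u)(t)$ is the gradient of $H(t,\cdot)$ at $\hW(t)$. Here $\hH_k(t)\in L^2(\nu)$ is the density $d\nabla_k\hH/d\nu$ of \cite{OS1}, whose norm is assumed finite there. We set $\hH_a(t)=0$ for $t<0$. As in \cite{OS1}, we are given adapted solutions of the \emph{adjoint equations}
\begin{equation}\label{p}
\begin{cases}
dp(t)=-\hH_x(t)dt+q(t)dB(t)+\int_\RB r(t,\zeta)\tN(dt,d\zeta),\\
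p(T)=\varphi'(\hX(T))+\lambda(T)h'(\hX(T)),
\end{cases}
\end{equation}
\begin{equation}\label{la}
\begin{cases}
d\lambda(t)=\{\hH_y(t)+\hH_a(t-\delta)\}dt+\hH_z(t)dB(t)+\int_\RB\hH_k(t,\zeta)\tN(dt,d\zeta),\\
\lambda(0)=\psi'(\hY(0)).
\end{cases}
\end{equation}

\subsection{An increment formula}\label{sec3.1}

Let $W$ be another solution of \eqref{X}--\eqref{A}. Except in $\tN$, a tilde marks a difference: $\tW=W-\hW$, $\tilde H(t)=H(t,W(t))-H(t,\hW(t))$, $\tilde\varphi=\varphi(X(T))-\varphi(\hX(T))$, and so on. We use the following integrability condition on $\tW$.
\begin{itemize}
\item[(I)] The local martingale part of $p\tX-\lambda\tY$ is a martingale, and the processes $\hH_a(t)\tY(t+\delta)$ and $\hH_u(t)\tu(t)$ belong to $L^1(m\times P)$.
\end{itemize}
In \cite{OS1} the martingale property is adopted at the start of each proof, and the two processes are integrated in (3.15) and (3.16). The four Taylor remainders are
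\begin{align*}
R_H(t)&=\tilde H(t)-\nabla\hH(t)\cdot\tW(t), & R_\varphi&=\tilde\varphi-\varphi'(\hX(T))\tX(T),\\
R_h&=\tilde h-h'(\hX(T))\tX(T), & R_\psi&=\tilde\psi-\psi'(\hY(0))\tY(0).
\end{align*}

\begin{lemma}[Increment formula]\label{lem}
If $\tW$ satisfies {\rm (I)}, then
\begin{equation}\label{inc}
j(W)-j(\hW)=\int_0^T\hH_u(t)\tu(t)dt+\int_0^TR_H(t)dt+R_\varphi+\lambda(T)R_h+R_\psi+\xi,
\end{equation}
where $\xi$ is integrable and $E[\xi]=0$.
\end{lemma}

\dproof
Put $\Pi=p\tX-\lambda\tY$. The boundary conditions give
\begin{equation}\label{ends}
\Pi(T)=\tilde\varphi-R_\varphi-\lambda(T)R_h,\qquad \Pi(0)=R_\psi-\tilde\psi.
\end{equation}
By It\^o's product rule, $d\Pi=\mu\,dt+dM$, where $M$ is a local martingale with $M(0)=0$ and
$$\mu=\big\{p\tilde b+q\tilde\sigma+\langle r,\tilde\gamma\rangle+\lambda\tilde g\big\}-\big\{\hH_x\tX+\hH_y\tY+\hH_z\tZ+\langle\hH_k,\tK\rangle\big\}-\hH_a(t-\delta)\tY(t).$$
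The first brace is $\tilde H-\tilde f$ and the second is $\nabla\hH\cdot\tW-\hH_a\tA-\hH_u\tu$. Hence
$$\mu=\hH_u\tu+R_H-\tilde f+\hH_a(t)\tA(t)-\hH_a(t-\delta)\tY(t).$$
Integrate over $[0,T]$ and shift the last term by $\delta$, recalling that $\hH_a=0$ before time $0$ and $\tY=0$ after time $T$. With \eqref{ends} this gives \eqref{inc}, where
$$\xi=M(T)+\int_0^T\hH_a(t)\{\tA(t)-\tY(t+\delta)\}dt.$$
Since $\hH_a(t)\tA(t)=E[\hH_a(t)\tY(t+\delta)\mid\FC_t]$ for a.e.\ $t$, condition (I) shows that both terms are integrable with mean zero.
\fproof

The lemma compares any two solutions. It uses neither uniqueness nor the family $\AC$.

\subsection{A sufficient maximum principle}\label{sec3.2}

For $v\in\UB$, let $F_t(v)=H(t,\hX(t),\hY(t),\hat A(t),\hat Z(t),\hat K(t,\cdot),v)$.

\begin{theorem}[Sufficient maximum principle]\label{suff}
Suppose that $W^u-\hW$ satisfies {\rm (I)} for every $u\in\AC$, and that
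\begin{itemize}
\item $\lambda(T)\ge0$;
\item $h$, $\varphi$, $\psi$ and, for each $t$, $H(t,\cdot)$ are concave;
\item for each $t$, the conditional expectations below exist and
\begin{equation}\label{max}
\operatorname*{ess\,sup}_{v\in\UB}E[F_t(v)\mid\GC_t]=E[F_t(\hu(t))\mid\GC_t].
\end{equation}
\end{itemize}
Then $J(u)\le J(\hu)$ for all $u\in\AC$.
\end{theorem}

\dproof
The Taylor remainder of a concave function is nonpositive, and $\lambda(T)\geq 0$. So \eqref{inc} gives
$$J(u)\le J(\hu)+\int_0^TE[\hH_u(t)\tu(t)]dt.$$
The integrand is nonpositive by the first order condition for \eqref{max}.

To verify that condition, fix $t$ such that $\hH_u(t)\tu(t)$ is integrable, and work on the event $\{\tu(t)\ne0\}\in\GC_t$. Let $v_n=\hu(t)+\theta_n\tu(t)$ be the first rational number, in a fixed enumeration, with $\frac1{n+1}<\theta_n<\frac1n$. Put $Q_n=\{F_t(v_n)-F_t(\hu(t))\}/\theta_n$. On each of the countably many $\GC_t$-events $\{v_n=c\}$, the variable $Q_n$ is integrable and \eqref{max} gives $E[Q_n\mid\GC_t]\le0$. By concavity $Q_n\uparrow\hH_u(t)\tu(t)$. Monotone convergence on each event $\{v_1=c\}$ yields $E[\hH_u(t)\tu(t)\mid\GC_t]\le0$.
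\fproof

\subsection{A necessary maximum principle}\label{sec3.3}

We now drop concavity and perturb $\hu$ in the directions
\begin{equation}\label{beta}
\beta(t)=\alpha\chi_{[t_0,T]}(t),\qquad 0\le t_0<T,\quad\alpha\text{ bounded and $\GC_{t_0}$-measurable}.
\end{equation}
The corresponding \emph{derivative process} is
$$\dot W=(\dot X,\dot Y,\dot A,\dot Z,\dot K,\beta)=\frac{d}{d\ep}W^{\hu+\ep\beta}\Big|_{\ep=0},$$
and the \emph{linearized equations} are
\begin{equation}\label{lin}
\begin{cases}
d\dot X=\nabla\hat b\cdot\dot W\,dt+\nabla\hat\sigma\cdot\dot W\,dB+\int_\RB\nabla\hat\gamma(t,\zeta)\cdot\dot W\,\tN(dt,d\zeta),\\
d\dot Y=-\nabla\hat g\cdot\dot W\,dt+\dot Z\,dB+\int_\RB\dot K(t,\zeta)\tN(dt,d\zeta),\\
\dot X(0)=0,\qquad\dot Y(T)=h'(\hX(T))\dot X(T),\qquad\dot Y=0\text{ on }(T,T+\delta].
\end{cases}
\end{equation}
As in \cite[(3.25)--(3.27), (3.30)]{OS1}, differentiation is to commute with the expectations defining $A$ and $J$:
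\begin{itemize}
\item[(D)] $\dot A(t)=E[\dot Y(t+\delta)\mid\FC_t]$ and $\frac{d}{d\ep}J(\hu+\ep\beta)|_{\ep=0}=E[\ell(\dot W)]$, where
$$\ell(\dot W)=\int_0^T\nabla\hat f(t)\cdot\dot W(t)dt+\varphi'(\hX(T))\dot X(T)+\psi'(\hY(0))\dot Y(0).$$
\end{itemize}

\begin{theorem}[Necessary maximum principle]\label{nec}
Suppose that for each $\beta$ in \eqref{beta}
\begin{itemize}
\item $\hu+\ep\beta\in\AC$ when $|\ep|$ is small;
\item $\dot W$ exists, is square integrable with respect to $m\times P$, and solves \eqref{lin};
\item {\rm (D)} holds, and {\rm (I)} holds with $\dot W$ in place of $\tW$.
\end{itemize}
Then these two statements are equivalent:
\begin{itemize}
\item[\rm(i)] $\frac{d}{d\ep}J(\hu+\ep\beta)|_{\ep=0}=0$ for every $\beta$ in \eqref{beta}.
\item[\rm(ii)] $E[\hH_u(t)\mid\GC_t]=0$ a.s., for almost every $t\in[0,T]$.
\end{itemize}
When they hold, the equality in {\rm (ii)} is valid at every $t<T$ at which $\hH_u$ is right continuous in $L^1(P)$.
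\end{theorem}

\dproof
By \eqref{lin} and (D), $\dot W$ solves a system of the form \eqref{X}--\eqref{j} with linear data, $x_0=L=0$, control $\beta$ and payoff $\ell$. The zero process solves the same system with control $0$. With the same $p,q,r,\lambda$, the Hamiltonian of this system is $w\mapsto\nabla\hH(t)\cdot w$, so its adjoint equations are again \eqref{p}--\eqref{la}. Apply Lemma \ref{lem} to the two solutions $\dot W$ and $0$. Linear functions have no remainder, so
\begin{equation}\label{grad}
\frac{d}{d\ep}J(\hu+\ep\beta)\Big|_{\ep=0}=E\int_0^T\hH_u(t)\beta(t)dt.
\end{equation}
Note that $\hH_u\in L^1(m\times P)$, by (I) for $\beta=1$. Since $\beta$ is bounded and $\GB$-adapted, (ii) implies (i).

Conversely, assume (i) and let $0\le t<s<T$. Use \eqref{grad} with $t_0=t$ and with $t_0=s$, for the same arbitrary bounded $\GC_t$-measurable $\alpha$, and subtract. This gives
$$E\Big[\frac1{s-t}\int_t^s\hH_u(\tau)d\tau\,\Big|\,\GC_t\Big]=0.$$
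As $s\downarrow t$, the average tends to $\hH_u(t)$ in $L^1(P)$ for a.e.\ $t$, by Lebesgue's differentiation theorem for Bochner integrable functions \cite[Ch.~II]{DU}. It clearly does so at every point of right continuity. Conditional expectation is continuous on $L^1(P)$, so (ii) and the last assertion follow.
\fproof

In \cite{OS1}, statement (ii) is written as a derivative of the conditional Hamiltonian, with no quantifier on $t$. The proof there reads it as we do and invokes continuity of $\hH_u$. Without continuity an exceptional set of times is unavoidable, because changing $f$ at a single time does not change $J$.

\section{Complements and examples}\label{sec4}

The proofs are now complete. This section concerns only the hypotheses.

\subsection{Square integrable systems}\label{sec4.1}

Condition (I) is automatic in the usual $L^2$ setting. Suppose that $\tX,\tY,p,\lambda$ have square integrable initial values and square integrable drift, diffusion and jump coefficients, and that $\hH_a,\hH_u,\tu\in L^2(m\times P)$. By Doob's inequality the suprema of $|\tX|,|\tY|,|p|,|\lambda|$ over $[0,T]$ lie in $L^2(P)$. In the notation of the proof of Lemma \ref{lem}, the Cauchy--Schwarz inequality then makes $\sup_t|\Pi(t)|$ and $\int_0^T|\mu|dt$ integrable. So $\sup_t|M(t)|$ is integrable and $M$ is a martingale. The rest of (I) follows from the same inequality.

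One can also dispense with $\dot W$, \eqref{lin} and (D). Assume instead that $J(\hu)$ is finite and that, for each $\beta$ in \eqref{beta} and all small $|\ep|$:
\begin{itemize}
\item $\hu+\ep\beta\in\AC$, and $\tW=W^{\hu+\ep\beta}-\hW$ satisfies (I);
\item the $L^2$ norms of $\tW$, $\tX(T)$ and $\tY(0)$ are $O(\ep)$;
\item $|\nabla H(t,w)|\le G(t)+C|w-\hW(t)|$, with $G\in L^2(m\times P)$ and $C$ constant, and the analogous bounds hold for $\varphi'+\lambda(T)h'$ around $\hX(T)$ and for $\psi'$ around $\hY(0)$.
\end{itemize}
We have
$$|R_H|\le|\tW|\int_0^1|\nabla H(t,\hW+\theta\tW)-\nabla\hH|\,d\theta.$$
As $\ep\to0$ the integral tends to $0$ in measure. It is bounded by $2G+C|\tW|$, so it also tends to $0$ in $L^2(m\times P)$. Hence $E\int_0^T|R_H|dt=o(\ep)$. The same argument applies to $R_\varphi+\lambda(T)R_h$ and to $R_\psi$. Taking expectations in \eqref{inc} and dividing by $\ep$ gives \eqref{grad}, and with it the conclusions of Theorem \ref{nec}.

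\subsection{Two counterexamples}\label{sec4.2}

In both examples $\GB=\FB$, $\UB=\RB$, the family $\AC$ is the linear span of the processes \eqref{beta}, and $\hu=0$. All data not mentioned are zero, so $Y,A,Z,K$ vanish.

\paragraph{Condition (I) cannot be dropped from either theorem.}
Let $\rho$ be the three-dimensional Bessel process, $d\rho=dt/\rho+dB$ with $\rho(0)=1$, and let $S=1/\rho$. This is the classical strict local martingale (see e.g.\ \cite{RY}): it satisfies $dS=-S^2dB$, $\sup_tE[S(t)^2]<\infty$ and $E[S(T)]<1$. Take
$$\sigma(t,w)=uS(t)^2,\qquad\varphi(x)=x.$$
The control \eqref{beta} produces $X(t)=\alpha\{S(t\wedge t_0)-S(t)\}$, so all states and derivative processes are square integrable. The adjoint equations are solved by $p=1$, $q=r=\lambda=0$, and then $H\equiv0$. Every hypothesis of Theorems \ref{suff} and \ref{nec} other than (I) holds, and so does (ii). But the constant control $\ep$ has performance
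$$J(\ep)=\ep\{1-E[S(T)]\}.$$
Thus $\hu$ is not optimal and (i) fails. In particular, localization alone cannot replace (I).

\paragraph{Condition (D) cannot be dropped from Theorem \ref{nec}.}
Let $\eta$ be an $\FC_T$-measurable standard Cauchy variable, and take
$$b(t,w)=u,\qquad\varphi(x)=\operatorname{sgn}(x)\{1-\cos(\eta x)\}.$$
Then $\varphi$ is bounded and $C^1$, with $\varphi'(0)=0$. The adjoint equations have the zero solution, so $H\equiv0$. Every hypothesis of Theorem \ref{nec} other than (D) holds, and so does (ii). But $J(\ep)=\operatorname{sgn}(\ep)(1-e^{-|\ep|T})$ has derivative $T$ at $\ep=0$, so (i) fails.

\begin{thebibliography}{CPSA}

\bibitem[AR]{AR} N. Agram and E. E. R\o se: Optimal control of forward-backward mean-field stochastic delayed systems. arXiv:1412.5291 (2014).

\bibitem[BS]{BS} J. Backhoff and F. J. Silva: Some sensitivity results in stochastic optimal control: A Lagrange multiplier point of view. arXiv:1404.0586 (2014).

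\bibitem[B]{B} J.-M. Bismut: Conjugate convex functions in optimal stochastic control. J. Math. Anal. Appl. 44 (1973), 384--404.

\bibitem[CPSA]{CPSA} R. Chertovskih, N. Pogodaev, M. Staritsyn and A. P. Aguiar: Optimal control of diffusion processes: $\infty$-order variational analysis and numerical solution. arXiv:2403.01945 (2024).

\bibitem[DU]{DU} J. Diestel and J. J. Uhl, Jr.: Vector Measures. American Mathematical Society, 1977.

\bibitem[F\O S]{FOS} N. C. Framstad, B. \O ksendal and A. Sulem: Sufficient stochastic maximum principle for the optimal control of jump diffusions and applications to finance. J. Optim. Theory Appl. 121 (2004), 77--98.

\bibitem[M]{M} O. L. Mangasarian: Sufficient conditions for the optimal control of nonlinear systems. SIAM J. Control 4 (1966), 139--152.

\bibitem[\O S1]{OS1} B. \O ksendal and A. Sulem: Optimal control of predictive mean-field equations and applications to finance. Springer Proceedings in Mathematics \& Statistics 138 (2016), 301--320. arXiv:1505.04921.

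\bibitem[\O S2]{OS2} B. \O ksendal and A. Sulem: Risk minimization in financial markets modeled by It\^o-L\'evy processes. arXiv:1402.3131 (2014).

\bibitem[\O SZ]{OSZ} B. \O ksendal, A. Sulem and T. Zhang: Optimal control of stochastic delay equations and time-advanced backward stochastic differential equations. Adv. Appl. Probab. 43 (2011), 572--596.

\bibitem[PY]{PY} S. Peng and Z. Yang: Anticipated backward stochastic differential equations. Ann. Probab. 37 (2009), 877--902.

\bibitem[RY]{RY} D. Revuz and M. Yor: Continuous Martingales and Brownian Motion. Third edition, Springer, 1999.

\bibitem[R]{R} L. I. Rozonoer: L. S. Pontryagin's maximum principle in the theory of optimum systems, I. Automation and Remote Control 20 (1959), 1288--1302.

\end{thebibliography}

\end{document}
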